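# Lower Bounds on the Sample Efficiency of the Contrastive-Guided Diffusion Process in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-class Gaussian model, independent synthetic samples with better separated classes make $\ell_\infty$-robust classification cheaper. Ouyang, Xie and Cheng proved this and proposed the Contrastive-Guided Diffusion Process (Contrastive-DP) to generate such data. We analyze the algorithm itself in the same model, with an exact score, an accurate noise schedule, a uniformly random class mean, $n$ real samples and dimension $d\gg n$.

Suppose the guidance is rotation invariant and repulsive outside a learned subspace of dimension $o(\sqrt{nd})$. Then every learner needs $(1-o(1))\epsilon^2\sqrt{nd}/\log(d/n)$ generated samples to be robust at radius $\epsilon$. The unguided conditional sampler already attains this number, including the constant. The bound holds for deterministic DDIM, and for samplers that add up to DDPM-level noise in $o(\sqrt{d/n})$ steps.

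Guidance can also do harm. We give a high-temperature instance of class-conditional Contrastive-DP in which each sample is $c$ times better separated, yet the required sample size is *multiplied* by $c^2$. Repulsion cannot be dropped from the lower bound: a tuned DDIM variant with real positives and same-class negatives needs only two samples.

## 1. Introduction

Adversarially robust classifiers need more data than standard ones (Schmidt et al., 2018), and diffusion models are an effective source of such data (Gowal et al., 2021). Sampling from these models is slow, so it matters how much each generated sample contributes.

Ouyang, Xie and Cheng (2023) approach this question in two steps. They first study data from $\mathcal N(\pm\mu,\sigma^2I)$. For independent synthetic samples with means $\pm c\mu$, $c\ge1$, their Theorem 3.4 shows that $288\epsilon^2\sqrt{nd}/c$ samples suffice for robustness. They then try to obtain a large $c$ by adding the gradient of a contrastive loss to a diffusion sampler, so that the samples in a batch push each other apart. Their theorem does not cover this sampler, whose outputs are dependent. Neither do the known lower bounds for robust learning.

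In this paper, we determine how much of the promised gain repulsive guidance can deliver in their model. Throughout, the score is exact, the schedule is accurate, and $\mu$ is uniformly random.

- **No gain from repulsion (Theorem 3.3).** Among samplers whose guidance is rotation invariant and repulsive outside a low-dimensional learned subspace, the unguided conditional sampler is asymptotically optimal. This holds at every guidance strength, temperature and batch size, provided $o(\sqrt{d/n})$ steps add noise. The previous iterate may serve as the positive pair if the steps are small.
- **A loss from separating the classes (Theorems 4.1 and 5.1).** With raw inputs as features, class-conditional DDIM guidance returns rescaled convex combinations of samples that are *less* separated than unguided ones. For suitable parameters, each output has separation $c$ while the data set is worth only separation $1/c$.
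- **What a gain requires (Theorem 4.2 and Proposition 5.2).** For conditional DDIM, invariant guidance computed from the current iterates can save samples only by shrinking their interpolation margin. One choice of contrastive pairs brings the sample size down to two.

The main idea is to follow a linear combination of the outputs backward through the sampler. Under repulsion, the $\ell_1$-norm of its coefficients can only grow. Early noise is therefore amplified at least as much as the signal that the score adds later.

Section 2 sets up the model and the sampler. Section 3 states the lower bound, Section 4 compares distinguishability with sample efficiency, and Section 5 gives two examples. Proofs are in the appendix.

## 2. Problem Formulation and Preliminaries

### 2.1 Robust Classification with Synthetic Data

The label $y$ is uniform on $\{\pm1\}$, and $x\mid y\sim\mathcal N(y\mu,\sigma^2I_d)$. We use the parameters of Carmon et al. (2019) and Ouyang et al.:
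$$\|\mu\|^2=d,\qquad \sigma=(nd)^{1/4},\qquad 0<\epsilon<\tfrac12 .$$
Here $n\ge1$ is the size of the real training set $\mathcal D=\{(x_i,y_i)\}_{i\le n}$. Limits are taken as $d/n\to\infty$, with $\epsilon$ and a slack $\gamma\in(0,1)$ fixed. All other parameters may depend on $(n,d)$. Put
$$L=\log(d/n),\qquad \tilde n^*=\epsilon^2\sqrt{nd}/L .$$

The robust error of a classifier is the probability that some point within $\ell_\infty$-distance $\epsilon$ of $x$ is not assigned the label $y$. A learner is any map from $\mathcal D$ and $\tilde n$ generated samples to a classifier. It may know every parameter except $\mu$.

We draw $\mu$ uniformly from the sphere of radius $\sqrt d$, and write $\mathcal R$ for the infimum over learners of the expected robust error. A constant classifier gives $\mathcal R\le1/2$. Lower bounds on $\mathcal R$ are also minimax lower bounds.

### 2.2 The Guided Diffusion Sampler

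Fix $1\ge\alpha_0>\dots>\alpha_T>0$, and set $\rho_t=\sqrt{(1-\alpha_t)/\alpha_t}$ and $v_t=\sigma^2+\rho_t^2$. Let $z_t^{(i)}$ be independent standard Gaussian vectors. Sample $i$ starts at $x_T^{(i)}=z_T^{(i)}$ and is returned as $x_0^{(i)}$. In the variable $\bar x_t=x_t/\sqrt{\alpha_t}$, the Contrastive-DP update is
$$\bar x_{t-1}^{(i)}=\bar x_t^{(i)}-e_t\big(\hat z_t^{(i)}+\lambda\nabla\ell_t^{(i)}\big)+\varsigma_tz_{t-1}^{(i)},\qquad e_t=\rho_t-\sqrt{\rho_{t-1}^2-\varsigma_t^2},$$
where $\lambda\ge0$ is the guidance strength. We allow
$$0\le\varsigma_t^2\le\rho_{t-1}^2(1-\rho_{t-1}^2/\rho_t^2).$$
The two ends of this range are DDIM (Song et al., 2021) and DDPM (Ho et al., 2020). Let $T_+$ be the number of steps with $\varsigma_t>0$.

The exact noise predictor is $\hat z_t^{(i)}=\rho_t(\bar x_t^{(i)}-\phi_t^{(i)}\mu)/v_t$. For an unconditional model, $\phi_t^{(i)}=\tanh(\mu^\top\bar x_t^{(i)}/v_t)$. For a conditional model, $\phi_t^{(i)}=\tilde y_i$, a label fixed before sampling.

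The InfoNCE loss with feature map $f$, temperature $\tau$ and positive $x^+$ is
$$\ell(x)=-f(x)^\top f(x^+)/\tau+\log\sum_{\text{negatives }x'}\exp\big(f(x)^\top f(x')/\tau\big).$$
It is differentiated at the anchor $x=x_t^{(i)}$, with the positive and the negatives held fixed.

**Normal form.** Define
$$h_t=\frac{e_t\rho_t}{v_t},\qquad A_t=\prod_{j>t}(1-h_j),\qquad w_{t-1}=\frac{h_t}{A_{t-1}},\qquad s_{t-1}=\frac{\varsigma_t}{A_{t-1}},$$
with $w_T=0$ and $s_T=\alpha_T^{-1/2}$. Then $u_t=\bar x_t/A_t$ satisfies
$$u_{t-1}^{(i)}=u_t^{(i)}+G_t^{(i)}+w_{t-1}\phi_t^{(i)}\mu+s_{t-1}z_{t-1}^{(i)},\qquad u_T^{(i)}=s_Tz_T^{(i)},\tag{1}$$
where $G_t^{(i)}=-\lambda e_t\nabla\ell_t^{(i)}/A_{t-1}$ is the guidance. For raw features $f(x)=x$ and negatives from the batch,
$$G_t^{(i)}=g_t\Big(u_t^{(i)+}-\sum_k(W_t)_{ik}u_t^{(k)}\Big),\qquad g_t=\frac\lambda\tau\,\frac{e_t\sqrt{\alpha_t}}{1-h_t},\tag{2}$$
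where $W_t$ is the row-stochastic matrix of softmax weights. We consider two positives:

- A copy of the anchor gives $u_t^+=u_t$.
- The previous iterate, as in Appendix C.1 of Ouyang et al., gives $u_t^+=r_tu_{t+1}$ with $r_t=\sqrt{\alpha_{t+1}/\alpha_t}/(1-h_{t+1})$. At the first step we set $u_{T+1}=u_T$ and $r_T=1$.

**Accuracy of the schedule.** We assume throughout that
$$\delta:=\frac{\rho_0^2}{\sigma^2}+\frac{\sigma^2}{v_T}+\sum_{t=1}^T\frac{\sigma^2e_t^2}{v_tv_{t-1}}\longrightarrow0 .$$
The sum is at most $\max_t(1-\rho_{t-1}^2/\rho_t^2)$. So a geometric schedule from $\rho_T=R\sigma$ to $\rho_0=\sigma/R$ qualifies when $R\to\infty$ and $T/\log R\to\infty$.

Without guidance, the conditional sampler returns, up to scale, independent samples from $\mathcal N(\tilde y_ic_0\mu,\sigma^2I)$, where $c_0\to1$. These facts are checked in Appendix A.1.

## 3. Theoretical Results: Optimality of the Unguided Sampler

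### 3.1 Theoretical Setup

Let $S$ be a subspace of dimension $p=o(\sqrt{nd})$ that is determined by $\mathcal D$ and contains the real inputs. Let $\Pi$ be the projection onto $S^\perp$. We use the following conditions on the guidance.

**(A1) Invariance.** The vectors $G_t^{(i)}$ are measurable functions of $\mathcal D$ and the iterates so far. If an orthogonal map $O$ fixing $S$ pointwise is applied to all iterates, each $G_t^{(i)}$ becomes $OG_t^{(i)}$.

**(A2) Repulsion.** We have $\Pi G_t^{(i)}=\sum_k(D_t)_{ik}\Pi u_t^{(k)}$ for random matrices satisfying $(D_t)_{ii}\ge\sum_{k\ne i}|(D_t)_{ik}|$.

**(A2′) Repulsion with a lag.** After projection by $\Pi$, equation (2) holds with the previous iterate as positive, for nonnegative matrices $W_t$ with row sums at most one. Moreover $\eta(1+\Gamma)\to0$, where $\eta=\max_t\max\{g_t,|r_t-1|\}$ and $\Gamma=\sum_tg_t$.

The samples may be divided into batches in any way. Condition (A2) places no bound on the size of the guidance. For fixed $\lambda/\tau$, the geometric schedule above meets the step condition in (A2′) when $T/\log^2R\to\infty$.

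**Remark 3.1 (Losses that are covered).** Suppose that
$$f(x)^\top f(x')=F(P_Sx)^\top F(P_Sx')+x^\top x'+\psi(\|x-x'\|^2),$$
where any of the three terms may be absent. Here $F$ is any differentiable map learned from $\mathcal D$, and $\psi$ is differentiable and nonincreasing. The first term includes every differentiable network trained on $\mathcal D$ whose first layer has rank $o(\sqrt{nd})$. The last includes Gaussian kernel embeddings.

Let the negatives be any prescribed set of batch members and real inputs. The similarity is invariant under the maps in (A1), so (A1) holds. With a copy of the anchor as positive,
$$-\tau\,\Pi\nabla\ell(x)=\sum_{x'}W_{x'}\big(1-2\psi'(\|x-x'\|^2)\big)\,\Pi(x-x'),$$
where $W_{x'}\ge0$ are the softmax weights, and the $1$ is dropped if the raw term is absent. Real inputs have $\Pi x'=0$, so (A2) holds.

Hard negative mining (Robinson et al., 2021) is also covered when its importance weights are held fixed and its debiasing term is evaluated at the positive. It is then an increasing function of a weighted InfoNCE loss.

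With the first two terms only and the previous iterate as positive, the guidance has the form in (A2′).

### 3.2 Lower Bound for Repulsive Guidance

We measure a data set by its best linear combination. Let $\mathbf Z$ be the matrix with rows $\Pi z_t^{(i)}$, over all $i$ and all $t$ with $s_t>0$. It has $q=\tilde n(1+T_+)$ rows. The output has *effective separation at most $c$* if every vector in the span of the $\Pi x_0^{(i)}$ can be written as
$$\beta\,\Pi\mu+\mathbf Z^\top b\qquad\text{with}\qquad|\beta|\le c\sqrt{\tilde n}\,\|b\|/\sigma .\tag{3}$$
By Cauchy–Schwarz, independent samples $\pm c\mu+\sigma z^{(i)}$ satisfy (3), with equality for their signed average.

**Proposition 3.2.** *Let $\delta<1$. Under (A2), the effective separation is at most $1/(1-\delta)$ for every realization. Under (A2′), it is at most $(1+o(1))/(1-\delta)$.*

Invariance turns this statement about linear combinations into one about all learners.

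**Theorem 3.3.** *In the setting of Section 2:*

1. *Consider a conditional or unconditional sampler with $T_+=o(\sqrt{d/n})$. Suppose its guidance satisfies (A1) and either (A2) or (A2′). If $\tilde n\le(1-\gamma)\tilde n^*$, then $\mathcal R\to1/2$. This remains true if the learner is also told every $\mu^\top x_0^{(i)}$.*
2. *For the unguided conditional sampler, $\tilde n\ge(1+\gamma)\tilde n^*$ implies $\mathcal R\to0$.*

For DDIM we have $T_+=0$, so the number of steps is unrestricted. The last sentence of part 1 shows that a perfect pseudo-labeler would not help.

**Remark 3.4 (Comparison with existing lower bounds).** For independent samples, Schmidt et al. (2018) prove a lower bound of order $\epsilon^2\sigma^2/\log d$, and Bhagoji et al. (2019) characterize the optimal robust loss under a Gaussian prior. Part 2 is a routine calculation in that Bayesian setting, included as the benchmark. The attack in part 1 adapts their idea of cancelling the posterior mean.

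What is new is that the independent-sample threshold also binds an interacting sampler. This does not follow merely from the guidance being ignorant of $\mu$, since the score is evaluated at points that the guidance chooses. Proposition 5.2 shows that such guidance can gain an unbounded factor.

## 4. Distinguishability versus Sample Efficiency

This section and the next concern conditional DDIM. Put $\pi_t=\sigma w_t/s_T$, the separation contributed by one unguided step. Then $\sum_{t<T}\pi_t=c_0$.

### 4.1 Class-Conditional Contrastive-DP

In the simulations of Ouyang et al., the classes become more separable when negatives are taken from the other class. For InfoNCE on raw inputs, this choice has an exact description at every temperature and step size.

**Theorem 4.1.** *Run conditional DDIM with $f(x)=x$, $\lambda>0$ and either positive from Section 2.2. Let every batch contain both labels, and let the negatives be the batch members with the opposite label. Then*
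$$\tilde y_i\,x_0^{(i)}=C_\lambda\sum_kM_{ik}\,\xi_k .$$
*Here $M$ is a random row-stochastic matrix and, given $\mu$, the $\xi_k$ are independent $\mathcal N(c_\lambda\mu,\sigma^2I)$ vectors. The numbers $C_\lambda,c_\lambda>0$ are deterministic, and*
$$c_\lambda\le\sum_{t<T}\pi_t\prod_{j>t}(1+g_j)^{-1}<c_0 .$$
*If $\tilde n\le(1-\gamma)\tilde n^*/c_\lambda^2$ and $\tilde n=o(d/L)$, then $\mathcal R\to1/2$.*

The sampler thus acts like mixup (Zhang et al., 2018), with adaptive weights, on samples of lower quality. Averaging makes each output cleaner by sharing the same noise vectors across the batch.

### 4.2 General Invariant Losses

Some losses fall outside (A2), for instance cosine similarity of raw inputs. For these we bound the gain by a quantity that can be computed during sampling.

The *relative interpolation margin* $\kappa_t$ is the largest $\kappa\ge0$ for which some $\theta\perp S$ with $\|\theta\|\le1$ satisfies
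$$\tilde y_i\,\theta^\top u_t^{(i)}=\kappa\,s_T\sqrt{d/\tilde n}\qquad\text{for all }i .$$
Without guidance, $\kappa_t\to1$ in probability whenever $\tilde n=o(\sigma^2)$.

**Theorem 4.2.** *Run conditional DDIM with guidance that satisfies (A1) and depends only on $\mathcal D$ and the current iterates. Suppose that, for a deterministic $c$ and with probability tending to one,*
$$\sum_{t<T}\frac{\pi_t}{\kappa_t}\le c .$$
*If $\tilde n\le(1-\gamma)\tilde n^*/c^2$ and $\tilde n=o(d/L)$, then $\mathcal R\to1/2$.*

In particular, keeping this margin a constant factor $\kappa$ above its unguided value multiplies the required sample size by at least $(1-o(1))\kappa^2$.

## 5. Examples

### 5.1 Separation $c$ at $c^2$ Times the Cost

Contrastive-DP can reproduce, one sample at a time, the synthetic distribution analyzed by Ouyang et al.

**Theorem 5.1.** *Let $c\to\infty$ with $c\le(d/n)^{1/25}$. For the sampler of Theorem 4.1, there are a schedule with $\delta\to0$, a batch size $m=o(\tilde n^*)$ and a sufficiently high temperature $\tau$ such that, with $\lambda=\tau/4$ and balanced batches:*

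1. *After multiplication by a deterministic scalar, the law of each sample given $\mu$ is within total variation $o(1)$ of $\mathcal N(\tilde y_ic'\mu,\sigma^2I)$, where $c'/c\to1$.*
2. *For $\tilde n$ a multiple of $m$, we have $\mathcal R\to1/2$ if $\tilde n\le(1-\gamma)c^2\tilde n^*$, and $\mathcal R\to0$ if $\tilde n\ge(1+\gamma)c^2\tilde n^*$.*

Independent samples from the Gaussian law in part 1 succeed with $(1+\gamma)\tilde n^*/c^2$ samples, by Lemma A.4. The dependence created by the guidance therefore costs a factor of order $c^4$. Once $c^3/L\to\infty$, every learner fails at the sample size $288\epsilon^2\sqrt{nd}/c$ that suffices for independent data.

### 5.2 Two Samples with Real Positives

Ouyang et al. also list real data as a choice of positive. Combined with negatives from the *same* class, this satisfies (A1) but contracts the batch mean, so (A2) fails.

**Proposition 5.2.** *Run conditional DDIM with $f(x)=x$ on one batch of two samples, both with label $y_1$. Use the real input $x_1$ as the positive, and let each sample be the other's negative. Suppose $\max_tg_t<1$. Then a known linear combination of the two outputs and $x_1$ has law $\mathcal N(\mu,\sigma^2I/(2c^2))$ given $\mu$, where*
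$$c=\sum_{t<T}\pi_t\prod_{j>t}(1-g_j)^{-1}.$$
*For every schedule, $\lambda/\tau$ can be chosen so that $c^2\ge\tilde n^*$. Then $\mathcal R\to0$ with $\tilde n=2$.*

This example relies on the exact score. Its purpose is to show that Theorem 3.3 is false under (A1) alone.

## 6. Related Work

**Additional Data for Robustness.** Carmon et al. (2019) analyze self-training in the Gaussian model, and Deng et al. (2021) allow shifted unlabeled data. Dan et al. (2020) and Xing et al. (2022) prove minimax bounds for robust learning. Like Ouyang et al. (2023), these works assume independent samples.

**Theory of Guidance.** Wu et al. (2024) and Chidambaram et al. (2024) study how class guidance changes the law of a single sample from a mixture. Corso et al. (2024) use repulsive potentials to diversify a batch. When the potential is a sum of decreasing radial kernels of the iterates, it satisfies (A1) and (A2). Our question concerns the value of the whole batch to a learner.

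**Interacting Particles.** Ouyang et al. suggest seeking a finite-particle guarantee like that of Shi and Mackey (2023). Theorem 5.1 shows that convergence of single-sample laws would not by itself establish sample efficiency. Viewing softmax interaction as repeated averaging is familiar from self-attention (Geshkovski et al., 2023). The expansion property of diagonally dominant matrices that we use is classical (Varah, 1975).

## 7. Conclusion and Discussion

In the model that motivated Contrastive-DP, invariant repulsive guidance cannot improve even the leading constant of the robust sample complexity. The class-conditional version can worsen it by a polynomial factor while making every sample more distinguishable. Guidance of this kind should therefore be judged by the joint law of a batch.

These results do not contradict the image experiments of Ouyang et al. Those use learned scores and pretrained convolutional features, which our assumptions do not cover. Extending the lower bound to high-rank anisotropic features remains open.

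## A. Theoretical Details for Section 3

Write $\nu=\Pi\mu$. Let $U_t$ and $Z_t$ have rows $\Pi u_t^{(i)}$ and $\Pi z_t^{(i)}$, and let $\mathcal V_t$ be the row space of $U_t$. Let $Q$ be the standard Gaussian tail function. Let $\mathcal T_\epsilon$ be coordinatewise soft thresholding, so that $\|\mathcal T_\epsilon(v)\|$ is the distance from $v$ to $[-\epsilon,\epsilon]^d$.

We use two standard facts.

- **(F1)** For $q\le k$, all singular values of a $q\times k$ standard Gaussian matrix lie within $\sqrt q+u$ of $\sqrt k$, with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** If $\omega$ is uniform on the unit sphere of $\mathbb R^k$ and $\|e\|\le1$, then $\mathbb P(e^\top\omega>u)\le e^{-ku^2/2}$ for $u\ge0$ (Tkocz, 2012).

### A.1 Properties of the schedule

The bound on $\varsigma_t$ gives $0<e_t\le(v_t-v_{t-1})/\rho_t$. Hence
$$1-h_t\ge v_{t-1}/v_t .\tag{4}$$
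It also bounds the $t$-th summand of $\delta$ by $(1-\rho_{t-1}^2/\rho_t^2)(\sigma^2/v_{t-1}-\sigma^2/v_t)$. Telescoping gives the bound stated in Section 2.2.

Substituting $\varsigma_t^2=\rho_{t-1}^2-(\rho_t-e_t)^2$ and $h_t=e_t\rho_t/v_t$ yields
$$(1-h_t)^2v_t+\varsigma_t^2=v_{t-1}-\sigma^2e_t^2/v_t .\tag{5}$$

Let $N_t=\sum_{j\ge t}s_j^2$ and $\hat v_t=A_t^2N_t$. Then $\hat v_T=1+\rho_T^2$ and $\hat v_{t-1}=(1-h_t)^2\hat v_t+\varsigma_t^2$. By (5),
$$1-\frac{\hat v_{t-1}}{v_{t-1}}=\frac{(1-h_t)^2v_t}{v_{t-1}}\Big(1-\frac{\hat v_t}{v_t}\Big)+\frac{\sigma^2e_t^2}{v_tv_{t-1}},$$
and the first factor on the right is at most one. Since $0\le1-\hat v_T/v_T\le\sigma^2/v_T$, induction gives
$$(1-\delta)v_t\le\hat v_t\le v_t .\tag{6}$$

We have $w_{t-1}=1/A_{t-1}-1/A_t$, so $\sum_{j\ge t}w_j=1/A_t-1$. By (1), the unguided conditional sampler has $\bar x_0^{(i)}\sim\mathcal N((1-A_0)\tilde y_i\mu,\hat v_0I)$. Its separation is $c_0=\sigma(1-A_0)/\sqrt{\hat v_0}$. Equation (5) gives $A_0^2\le v_0/v_T\to0$, and (6) gives $\hat v_0/\sigma^2\to1$. Thus $c_0\to1$.

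**Lemma A.1.** *If $\delta<1$ and $0\le l_0\le\dots\le l_T$, then*
$$\sum_tw_tl_t\le\frac1{(1-\delta)\sigma}\Big(\sum_ts_t^2l_t^2\Big)^{1/2}.$$

*Proof.* By (4), $A_t/v_t\le A_0/v_0$. Together with (6), this gives
$$\sum_{j\ge t}w_j\le\frac1{A_t}=\frac{A_tN_t}{\hat v_t}\le\frac{A_0}{(1-\delta)v_0}\sum_{j\ge t}s_j^2 .$$
Multiply by $l_t-l_{t-1}\ge0$, where $l_{-1}=0$, and sum over $t$. Cauchy–Schwarz then gives
$$\sum_tw_tl_t\le\frac{A_0}{(1-\delta)v_0}\sum_ts_t^2l_t\le\frac{A_0\sqrt{N_0}}{(1-\delta)v_0}\Big(\sum_ts_t^2l_t^2\Big)^{1/2}.$$
Finally, $A_0\sqrt{N_0}\le\sqrt{v_0}$ and $v_0\ge\sigma^2$. ∎

### A.2 Proof of Proposition 3.2

If $D$ is diagonally dominant as in (A2), the triangle inequality gives
$$\|(I+D)^\top a\|_1\ge\sum_i|a_i|\Big(1+D_{ii}-\sum_{k\ne i}|D_{ik}|\Big)\ge\|a\|_1 .\tag{7}$$
Fix a realization of the sampler and any $a_0\in\mathbb R^{\tilde n}$.

**Case (A2).** Projecting (1) gives
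$$U_{t-1}=(I+D_t)U_t+w_{t-1}\phi_t\nu^\top+s_{t-1}Z_{t-1}.$$
Define $a_t=(I+D_t)^\top a_{t-1}$. Unrolling the recursion,
$$U_0^\top a_0=\beta\nu+\sum_{t=0}^Ts_tZ_t^\top a_t,\qquad\beta=\sum_{t<T}w_t\,\phi_{t+1}^\top a_t .\tag{8}$$
By (7), $\|a_t\|_1$ is nondecreasing in $t$. Also $\|\phi_t\|_\infty\le1$ and $\|a_t\|_1\le\sqrt{\tilde n}\,\|a_t\|$. Lemma A.1 therefore gives
$$|\beta|\le\sum_tw_t\|a_t\|_1\le\frac{\sqrt{\tilde n}}{(1-\delta)\sigma}\Big(\sum_ts_t^2\|a_t\|^2\Big)^{1/2}.$$
This is (3), with $b=(s_ta_t)_t$.

**Case (A2′).** Now
$$U_{t-1}=(I-g_tW_t)U_t+g_tr_tU_{t+1}+w_{t-1}\phi_t\nu^\top+s_{t-1}Z_{t-1}.$$
Omitting terms that involve $a_{-1}$, define
$$a_t=(I-g_tW_t)^\top a_{t-1}+g_{t-1}r_{t-1}a_{t-2}\quad(t\ge1),\qquad a_t'=a_t+g_tr_ta_{t-1}\quad(t\ge0).$$
Induction on $t$ gives
$$U_0^\top a_0=U_t^\top a_t+g_tr_tU_{t+1}^\top a_{t-1}+\sum_{j<t}\big(w_j(\phi_{j+1}^\top a_j)\nu+s_jZ_j^\top a_j\big).$$
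Since $U_{T+1}=U_T$, equation (8) holds with $a_T$ replaced by $a_T'$.

We may assume $\eta\le1/8$. The matrix $W_t^\top$ does not increase $\ell_1$-norms, so
$$\|a_t\|_1\ge(1-\eta)\|a_{t-1}\|_1-\eta(1+\eta)\|a_{t-2}\|_1 .$$
By induction, $\|a_{t-1}\|_1\le2\|a_t\|_1$. It follows that $\|a_t'-a_t\|_1\le3\eta\|a_t\|_1$ and $\|a_t\|_1\le2\|a_t'\|_1$.

The definitions give $a_t'=a_{t-1}'+g_t(r_tI-W_t)^\top a_{t-1}$, that is,
$$a_t'=\big(I+g_t(I-W_t)\big)^\top a_{t-1}'+g_t\big[(r_t-1)a_{t-1}+(I-W_t)^\top(a_{t-1}-a_{t-1}')\big].$$
The bracket has $\ell_1$-norm at most $7\eta\|a_{t-1}\|_1\le14\eta\|a_{t-1}'\|_1$. By (7),
$$\|a_t'\|_1\ge(1-14\eta g_t)\|a_{t-1}'\|_1 .$$
Let $l_t=\max_{j\le t}\|a_j'\|_1$, a nondecreasing sequence. Then $(1-14\eta\Gamma)l_t\le\|a_t'\|_1\le l_t$. Hence both $\|a_t\|_1$ and $\|a_t'\|_1$ equal $(1+o(1))l_t$, uniformly in $t$, $a_0$ and the realization. Apply Lemma A.1 to $l_t$ and conclude as in the first case. ∎

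### A.3 From effective separation to robust error

**Lemma A.2.** *If (3) holds and $q=o(d)$, then*
$$\|P_{\mathcal V_0}\mu\|\le(1+o_P(1))\,c\sqrt{\tilde nd}/\sigma+O_P(\sqrt q).$$

*Proof.* Condition on $(\mu,\mathcal D)$, and write $\mathbf Z=\zeta\nu^\top/\|\nu\|+\mathbf Z'$. Here $\zeta\sim\mathcal N(0,I_q)$, and the rows of $\mathbf Z'$ are standard Gaussian in a space of dimension $d-p-1$ orthogonal to $\nu$. By (F1), $s_{\min}(\mathbf Z')=(1+o_P(1))\sqrt d$.

Every $v$ of the form (3) satisfies
$$\|v\|\ge s_{\min}(\mathbf Z')\|b\|,\qquad|\nu^\top v|\le\sqrt d\,\big(c\sqrt{\tilde nd}/\sigma+\|\zeta\|\big)\|b\| .$$
Take the supremum of $|\nu^\top v|/\|v\|$ over nonzero $v\in\mathcal V_0$. ∎

**Lemma A.3.** *Assume (A1). Suppose that, for a fixed $\gamma'\in(0,1)$, we have $\|P_{\mathcal V_0}\mu\|^2\le(1-\gamma')\epsilon^2d/L$ with probability tending to one. Then $\mathcal R\to1/2$, even if the learner is told every $\mu^\top x_0^{(i)}$.*

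*Proof.* Let $X$ denote the outputs, and put $E=S\oplus\mathcal V_0$. We give the learner $P_E\mu$, which determines every $\mu^\top x_0^{(i)}$.

*Step 1: symmetry.* Condition on $\mathcal D$, and let $\mathcal O_S$ be the group of orthogonal maps fixing $S$ pointwise. The posterior density of $\mu$ on the sphere is proportional to $\exp(\mu^\top\sum_iy_ix_i/\sigma^2)$, so it is invariant under $\mathcal O_S$. By (1) and (A1), applying $O\in\mathcal O_S$ to $\mu$ and to all $z_t^{(i)}$ applies $O$ to all iterates. Hence $(O\mu,OX)$ has the law of $(\mu,X)$.

Let $B(X)=2P_E-I$. This reflection belongs to $\mathcal O_S$, fixes $X$, and satisfies $B(OX)=OB(X)O^\top$. Take an independent Haar-distributed $O\in\mathcal O_S$. Then $OB(X)$ is also Haar-distributed and independent of $(\mu,X)$. Therefore
$$(B(X)\mu,X)\overset{d}{=}(B(OX)O\mu,OX)=(OB(X)\mu,OB(X)X)\overset{d}{=}(\mu,X).$$
So, given $(\mathcal D,X,P_E\mu)$, the residual $\mu_\perp=\mu-P_E\mu$ has the same law as $-\mu_\perp$.

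*Step 2: the attack.* Subtract $y(P_E\mu-\mathcal T_\epsilon(P_E\mu))$ from the test point. This perturbation has $\ell_\infty$-norm at most $\epsilon$, and it leaves
$$y\,\mathcal T_\epsilon(P_E\mu)+y\mu_\perp+\sigma z,\qquad z\sim\mathcal N(0,I).$$
By Step 1, $y\mu_\perp$ is conditionally independent of $(y,z)$. Even if it were revealed, the Bayes error for $y$ would be $Q(\|\mathcal T_\epsilon(P_E\mu)\|/\sigma)$. Thus
$$\mathcal R\ge\mathbb E\,Q\big(\|\mathcal T_\epsilon(P_E\mu)\|/\sigma\big).$$

*Step 3: little signal survives.* Let $S_0$ be the span of the real inputs. Fix $\epsilon_1$ with $\epsilon\sqrt{1-\gamma'}<\epsilon_1<\epsilon$, and put $\epsilon_2=\epsilon-\epsilon_1$. Then
$$\|\mathcal T_\epsilon(P_E\mu)\|\le\|\mathcal T_{\epsilon_1}(P_{\mathcal V_0}\mu)\|+\|\mathcal T_{\epsilon_2}(P_{S_0}\mu)\|+\|(P_S-P_{S_0})\mu\| .$$
It suffices to show that each term is $o_P(\sigma)$.

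Let $\omega$ be uniform on the unit sphere of a $k$-dimensional subspace, and let $R^2=\epsilon_i^2k/L$. By (F2),
$$\mathbb E\|\mathcal T_{\epsilon_i}(R\omega)\|^2\le d\int_0^\infty4u\,e^{-k(\epsilon_i^2+u^2)/(2R^2)}\,du=\frac{4\epsilon_i^2\,d\,e^{-L/2}}L=\frac{4\epsilon_i^2\sigma^2}L .\tag{9}$$
Shortening a vector can only decrease the norm of its soft threshold.

- By Step 1, the direction of $P_{\mathcal V_0}\mu$ is uniform in $S^\perp$ given $\mathcal D$. Its squared length is at most $\epsilon_1^2(d-p)/L$ with probability tending to one. So (9) handles the first term.
- The joint law of $(\mu,\mathcal D)$ is rotation invariant, so the direction of $P_{S_0}\mu$ is uniform in $\mathbb R^d$. The proof of Lemma A.2, applied to the real inputs with $\Pi=I$ and $c=1$, gives $\|P_{S_0}\mu\|^2=O_P(\sigma^2)=o_P(d/L)$. So (9) handles the second term.
- Given $\mathcal D$, the law of $\mu$ is invariant under rotations of $S_0^\perp$. The third term therefore has second moment at most $d(p-n)/(d-n)\le p=o(\sigma^2)$. ∎

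**Lemma A.4.** *Suppose the learner can compute $\hat\mu\sim\mathcal N(\mu,\chi^{-1}I)$ with $\chi\ge(1+\gamma')\epsilon^2/L$, for a fixed $\gamma'>0$. Then $\mathcal R\to0$.*

*Proof.* By adding noise, we may assume equality, so $\chi\to0$. Put $\bar\mu=\chi\hat\mu/(1+\chi)$ and $\theta=\mathcal T_\epsilon(\bar\mu)$. The classifier $\operatorname{sign}(\theta^\top x)$ has robust error $Q(\Delta/\sigma)$, where
$$\Delta=\frac{\mu^\top\theta-\epsilon\|\theta\|_1}{\|\theta\|}=\|\theta\|+\frac{(\mu-\bar\mu)^\top\theta}{\|\theta\|}.$$

First suppose that $\mu\sim\mathcal N(0,I)$. Then $\bar\mu\sim\mathcal N(0,\frac\chi{1+\chi}I)$, and $\mu-\bar\mu\sim\mathcal N(0,\frac1{1+\chi}I)$ is independent of it. Hence $\Delta=\|\theta\|+O_P(1)$.

Fix $\epsilon'$ with $\epsilon<\epsilon'<\epsilon\sqrt{1+\gamma'}$. The number of coordinates with $|\bar\mu_j|>\epsilon'$ is binomial, with mean
$$d\exp\Big(-(1+o(1))\frac{\epsilon'^2}{(1+\gamma')\epsilon^2}\cdot\frac L2\Big)\gg d\,e^{-L/2}=\sigma^2 .$$
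Each such coordinate contributes at least $(\epsilon'-\epsilon)^2$ to $\|\theta\|^2$. So $\Delta/\sigma\to\infty$ in probability.

For the spherical prior, write $\mu=\sqrt d\,\mu'/\|\mu'\|$ with $\mu'\sim\mathcal N(0,I)$. Then $\|\mu-\mu'\|=O_P(1)$. Replacing $\mu'$ by $\mu$ changes the law of $\hat\mu$ by at most $\sqrt\chi\,\|\mu-\mu'\|=o_P(1)$ in total variation. For a given $\theta$, it changes $\Delta$ by $O_P(1)$. ∎

**Proof of Theorem 3.3.** In part 1, $q\le\tilde n^*(1+T_+)=o(d/L)$ and $\tilde nd/\sigma^2\le(1-\gamma)\epsilon^2d/L$. Proposition 3.2 and Lemma A.2 give
$$\|P_{\mathcal V_0}\mu\|^2\le(1-\gamma+o_P(1))\,\epsilon^2d/L,$$
so Lemma A.3 applies.

In part 2, the rescaled signed average of the outputs has $\chi=c_0^2\tilde n/\sigma^2$. Since $c_0\to1$, Lemma A.4 applies. ∎

## B. Theoretical Details for Section 4

**Proof of Theorem 4.1.** Let $Y_t$ have rows $\tilde y_iu_t^{(i)}$, and let $\tilde Z$ have rows $\tilde y_iz_T^{(i)}$. For any sequence, the superscript $+$ has the meaning given in Section 2.2. The matrix $W_t$ links only opposite labels, so (1) and (2) become
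$$Y_{t-1}=(I+g_tW_t)Y_t+g_tY_t^++w_{t-1}\mathbf 1\mu^\top .\tag{10}$$
Define deterministic scalars by $K_T=1$, $\beta_T=0$ and
$$K_{t-1}=(1+g_t)K_t+g_tK_t^+,\qquad\beta_{t-1}=(1+g_t)\beta_t+g_t\beta_t^++w_{t-1}.\tag{11}$$
All coefficients in (10) are nonnegative, and $W_t\mathbf 1=\mathbf 1$. Induction therefore gives
$$Y_t=s_TK_tM_t\tilde Z+\beta_t\mathbf 1\mu^\top$$
with $M_t$ row-stochastic. Put $M=M_0$ and $c_\lambda=\sigma\beta_0/(s_TK_0)$. Since $M\mathbf 1=\mathbf 1$,
$$Y_0=\frac{s_TK_0}\sigma\,M\big(\sigma\tilde Z+c_\lambda\mathbf 1\mu^\top\big).$$
This is the claimed representation, with $\xi_k=c_\lambda\mu+\sigma\tilde y_kz_T^{(k)}$.

By (11), $\beta_{t-1}/K_{t-1}$ equals $w_{t-1}/K_{t-1}$ plus a convex combination of the ratios $\beta_j/K_j$ with $j\ge t$. Hence $\beta_0/K_0\le\sum_{t<T}w_t/K_t$. Also $K_t\ge\prod_{j>t}(1+g_j)$, which gives the bound on $c_\lambda$.

The outputs lie in the span of the $\xi_k$, so (3) holds with $c=c_\lambda$. Condition (A1) holds with $S=S_0$. Lemmas A.2 and A.3, with $q=\tilde n$, finish the proof. ∎

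**Proof of Theorem 4.2.** The reflection in $S\oplus\mathcal V_t$ fixes all inputs of the guidance. By (A1), it fixes each $G_t^{(i)}$, so $\Pi G_t^{(i)}\in\mathcal V_t$.

Let $\vartheta_t\in[0,\pi/2]$ be the angle between $\nu$ and $\mathcal V_t$, and put $m_t=\kappa_ts_T\sqrt{d/\tilde n}$. We claim that
$$\cos\vartheta_{t-1}\le\cos\vartheta_t+w_{t-1}\|\nu\|/m_{t-1}.\tag{12}$$
We may assume $\vartheta_{t-1}<\vartheta_t$ and $m_{t-1}>0$. Choose a unit vector $v=U_{t-1}^\top a$ at angle $\vartheta_{t-1}$ from $\nu$. By (1),
$$v=v'+w_{t-1}(\tilde y^\top a)\,\nu\qquad\text{with }v'\in\mathcal V_t .$$
The vectors $v$ and $v'$ have the same component orthogonal to $\nu$, of length $\sin\vartheta_{t-1}$. So the component of $v'$ along $\nu$ is at most $\sin\vartheta_{t-1}\cot\vartheta_t\le\cos\vartheta_t$.

The definition of the margin supplies $\theta$ with $\|\theta\|\le1$ and $U_{t-1}\theta=m_{t-1}\tilde y$. Hence $m_{t-1}|\tilde y^\top a|=|\theta^\top v|\le1$. This proves (12).

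Multiply (12) by $\|\nu\|\le\sqrt d$ and sum over $t$:
$$\|P_{\mathcal V_0}\mu\|\le\|P_{\mathcal V_T}\mu\|+\frac{\sqrt{\tilde nd}}\sigma\sum_{t<T}\frac{\pi_t}{\kappa_t}.$$
Given $(\mu,\mathcal D)$, the space $\mathcal V_T$ is a uniformly random $\tilde n$-dimensional subspace of $S^\perp$. Thus $\mathbb E\|P_{\mathcal V_T}\mu\|^2\le\tilde nd/(d-p)=o(d/L)$, and Lemma A.3 applies. ∎

**The unguided margin.** Without guidance, $U_t/s_T$ equals $Z_T$ plus a rank-one matrix of norm at most $c_0\sqrt{\tilde nd}/\sigma$. If $\tilde n=o(\sigma^2)$, then (F1) shows that all its singular values are $(1+o_P(1))\sqrt d$. Since $m_t=(\tilde y^\top(U_tU_t^\top)^{-1}\tilde y)^{-1/2}$, we get $\kappa_t\to1$ in probability.

## C. Theoretical Details for Section 5

**Proof of Theorem 5.1.** Let $J=\int_0^\infty u^{3/2}(1+u^2)^{-3/2}\,du$, which is finite. Use a geometric schedule and a batch size with
$$\rho_T=J^2c^2\sigma,\qquad\rho_0=J^2c^{-6}\sigma,\qquad m=2\lceil c^5\rceil .$$
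Since $\sigma\ge(d/n)^{1/4}$ and $c\le(d/n)^{1/25}$, we have $\rho_0\to\infty$, $m=o(\tilde n^*)$ and $c^2\tilde n^*=o(d/L)$. For each $(n,d)$, we choose first $T$ and then $\tau$.

*Step 1: infinite temperature.* Consider one batch, keep $\lambda/\tau=1/4$, and set the softmax logits to zero. Then every $W_t$ equals the symmetric matrix $W$ that averages over the opposite class. Its eigenvalues are $1$ on $\mathbf 1$, $-1$ on $\tilde y$, and $0$ on their orthogonal complement.

By (10), $M$ is deterministic and symmetric. On the eigenspace of $W$ with eigenvalue $\omega$, it acts as $K_0^{(\omega)}/K_0^{(1)}$, where
$$K_T^{(\omega)}=1,\qquad K_{t-1}^{(\omega)}=(1+\omega g_t)K_t^{(\omega)}+g_tK_t^{(\omega)+}.$$

*Step 2: many steps.* Fix $(n,d)$ and let $T\to\infty$. Then $h_t$, $w_t$, $g_t$ and $r_t-1$ are uniformly $O(1/T)$. The scalar recursions thus have bounded solutions with increments $O(1/T)$, and the two choices of positive differ by $O(1/T^2)$ per step. In both cases the recursions are convergent Euler schemes for the same linear equations.

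Put
$$H(\rho)=\exp\Big(\frac14\int_\rho^{\rho_T}\frac{du}{\sqrt{1+u^2}}\Big).$$
At noise level $\rho$, the limit of $A_t$ is $\sqrt{(\sigma^2+\rho^2)/v_T}$, and the limit of $K_t^{(\omega)}$ is $H(\rho)^{1+\omega}$. Consequently,
$$c_\lambda\longrightarrow\sqrt{\alpha_Tv_T}\int_{\rho_0}^{\rho_T}\frac{\sigma\rho}{(\sigma^2+\rho^2)^{3/2}}\,H(\rho)^{-2}\,d\rho .$$
Choose $T$ so large that the relative errors in $c_\lambda$ and $K_0^{(\omega)}$, and also $\max_t(1-\rho_{t-1}^2/\rho_t^2)$, are at most $1/d$. Then $\delta\to0$.

Now let $d/n\to\infty$. Since $\rho_0\to\infty$, we have $H(\rho)\sim(\rho_T/\rho)^{1/4}$ uniformly on $[\rho_0,\rho_T]$. Also $\alpha_Tv_T\to1$. Substituting $\rho=\sigma u$ gives
$$c_\lambda\sim J\sqrt{\sigma/\rho_T}=1/c,\qquad H(\rho_0)\sim c^2 .$$
The eigenvalues of $M$ are therefore $1$ on $\mathbf 1$, $(1+o(1))c^{-4}$ on $\tilde y$, and $(1+o(1))c^{-2}$ elsewhere. All rows of $M$ have the same squared norm,
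$$\frac1m+(1+o(1))\Big(\frac{c^{-8}}m+\Big(1-\frac2m\Big)c^{-4}\Big)\sim c^{-4}.$$
By Theorem 4.1, each rescaled output is exactly $\mathcal N(\tilde y_ic'\mu,\sigma^2I)$, with $c'\sim c_\lambda c^2\sim c$.

The columns of $M$ also sum to one. So the signed average of the outputs is a known multiple of the average of the $\xi_k$. It provides the statistic of Lemma A.4, with $\chi=c_\lambda^2\tilde n/\sigma^2$.

*Step 3: finite temperature.* Fix $(n,d,T,\mu)$ and keep $\lambda/\tau=1/4$. The map from the initial noise of a batch to its outputs is jointly smooth in the noise and in $1/\tau$. As $\tau\to\infty$, it converges in $C^1$ on every ball to the invertible affine map of Step 1. It is therefore eventually injective on each ball.

Change of variables on a large ball, followed by Scheffé's lemma, shows that the law of the batch converges in total variation. By rotation invariance, the distance is the same for all $\mu$ on the sphere. Choose $\tau$ so that it is at most $d^{-2}$. This proves part 1.

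For the upper bound in part 2, use only the first $\lceil(1+\gamma)c^2\tilde n^*/m\rceil\le d$ batches. Their joint law is within $1/d$ of the infinite-temperature law, to which Lemma A.4 applies. The lower bound follows from Theorem 4.1, because $c_\lambda\sim1/c$ depends on $\lambda$ and $\tau$ only through their ratio. ∎

**Proof of Proposition 5.2.** With a single negative, $\nabla\ell_t^{(i)}=(x_t^{(3-i)}-x_1)/\tau$. By (1), the average $\bar u_t$ of the two iterates satisfies
$$\bar u_{t-1}=(1-g_t)\bar u_t+w_{t-1}y_1\mu+\frac{\lambda e_t}{\tau A_{t-1}}\,x_1 .$$
Put $K_t'=\prod_{j>t}(1-g_j)$. Solving the recursion gives
$$\frac{\sigma}{s_TK_0'}\,\bar u_0=c\,y_1\mu+\frac\sigma2\big(z_T^{(1)}+z_T^{(2)}\big)+C\,x_1,$$
where $C$ does not depend on $\mu$ or on the data. Subtracting $Cx_1$ and dividing by $c\,y_1$ gives the claimed law.

Each $g_t$ is proportional to $\lambda/\tau$. As $\max_tg_t\uparrow1$, we have $c\ge\pi_0/K_0'\to\infty$. Once $c^2\ge\tilde n^*$, Lemma A.4 applies with $\chi=2c^2/\sigma^2\ge2\epsilon^2/L$. ∎
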